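\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\Pf}{\noindent\emph{Proof.} }
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Rc}{R_{\mathrm{c}}}
\newcommand{\Rs}{R_{\mathrm{s}}}
\newcommand{\Rp}{R_{\mathrm{p}}}
\newcommand{\Fs}{F^{\mathrm{s}}}
\newcommand{\Fc}{F^{\mathrm{c}}}
\newcommand{\Fe}{F^{\mathrm{e}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\allowdisplaybreaks
\title{Universally Attainable Rates for Binary-Input Broadcast Channels with Confidential Messages When One Channel Is Known}
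\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary-input broadcast channels with confidential messages in which Bob's channel is known and Eve's is not. We give a single-letter description of what one code can attain over all channels to Eve at once: the set of channels over which the common message is decodable, and the equivocation rate as a function of the channel. The description of the equivocation is exact on all channels if Bob has to recover the transmitted word. For arbitrary stochastic encoders it is exact on the channels that are less capable than Bob's.

Two capacity theorems for binary inputs follow. The first gives the capacity region of the broadcast channel with any number of receivers, a common message for all, and a private message for one. The second gives the secrecy capacity of the compound wiretap channel with one legitimate receiver who is more capable than each eavesdropper. When Eve's channel is the known one, the same construction yields one code that is optimal under effective secrecy for every channel to Bob. The formula for the capacity region fails for ternary inputs.
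\end{abstract}

\section{Introduction}\label{sec1}
Information theoretic security holds against an eavesdropper of unlimited computing power, but it is only as trustworthy as the channel model behind it. The basic model is the broadcast channel with confidential messages (BCC) of Csisz\'ar and K\"orner \cite{ck78}, which extends Wyner's wiretap channel \cite{wyner}. Alice sends a common message to Bob and Eve, and a second message to Bob that should be hidden from Eve. Without the secrecy requirement we get the broadcast channel with degraded message sets (BCD) \cite{km77}. Since Eve does not report her channel to Alice, one wants a single code that performs well on many channels.

K\"orner and Sgarro \cite{ks80} constructed universal codes for the BCD. Hayashi and Matsumoto \cite{hm11} combined those codes with hash functions and obtained universally attainable exponents and equivocation rates for the BCC; see also \cite{hm16}, and \cite{wmt26} for recent work on quantum channels. The code of \cite{hm11} has a guarantee for every channel, but it is built from auxiliary random variables that are fixed in advance, and the best auxiliary variables depend on both channels. Its guarantee is therefore optimal only for the channels that suit this choice. It does not tell us which equivocation rates one code can attain simultaneously.

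The same difficulty arises with finitely many channels. For the BCD with three receivers, of which one wants the private message, Nair and El Gamal \cite{ne09} showed that one auxiliary variable is not enough. Their inner and outer bounds agree under a less noisy condition, and further ordered classes are solved in \cite{sv18}. Bandemer and El Gamal \cite{be14} solved communication under one disturbance constraint, and gave bounds for two constraints on deterministic channels. The secrecy capacity of the compound wiretap channel has a single-letter formula in special cases, such as degraded, less noisy, parallel and saddle-point families \cite{lkps09,lpv08,ce12,sl15}. In these problems a converse can give each receiver its own auxiliary variable, whereas a code has to contain all of those variables together.

In this paper we show that, for binary inputs, one code can contain all of them with no loss of rate, provided that one of the two channels is known. Theorem \ref{thm:main} treats a known channel to Bob. It determines the universally attainable rates and sets of decodable channels. It also determines the equivocation rate, on all channels if Bob recovers the transmitted word, and otherwise on the channels that are less capable than his. For binary inputs this gives the following results, which are new as far as we know.
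\begin{itemize}
\item The capacity region of the BCD with one private receiver and any number of other receivers, with no ordering assumption. In particular, the outer bound of \cite{ne09} is tight (Corollary \ref{cor:bcd}).
\item The rate--disturbance region for any number of constraints (Corollary \ref{cor:dist}).
\item The compound secrecy capacity when Bob is more capable than each eavesdropper (Corollary \ref{cor:wt}). With $K$ eavesdroppers it can exceed the rate given by fixed auxiliary variables by a factor arbitrarily close to $K$.
\end{itemize}
Theorem \ref{thm:dual} treats a known channel to Eve. It gives one code that attains the effective secrecy capacity \cite{hk14} for every channel to Bob.

The idea is to reveal the input bit gradually, so that its posterior probability performs a random walk on $[0,1]$, and to give every possible step of the walk its own codebook. An auxiliary variable is then a rule for stopping the walk. The optimal auxiliary variable is described by a concave envelope \cite{nair13}, and in one dimension the concave envelope is the value of optimal stopping \cite{dy69}. Hence one walk serves all channels, and only the stopping rule changes.

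The other ingredients are borrowed. The walk is of the kind used for Skorokhod embedding \cite{cw76}. Forming one input from independent codewords goes back to rate splitting \cite{gruw01}; see also \cite{xcw13}. Indirect decoding is due to \cite{ne09}, and replacing artificial noise by a layered dummy codebook to \cite{ce12}. The use of hash functions and types for universal secrecy follows \cite{hm11}.

Section \ref{sec2} fixes the notation and collects standard facts. Section \ref{sec3} states and proves the main theorem. Section \ref{sec4} derives the capacity results, treats a known channel to Eve, and examines the assumptions. Section \ref{sec5} is the conclusion.

\section{Preliminary}\label{sec2}
\subsection{Binary-input channels}
Logarithms are natural, $h$ is the binary entropy function, and $(x)^+=\max\{x,0\}$. Let $\cW_d$ be the set of channels from $\{0,1\}$ to $\{1,\dots,d\}$, and $\cW=\bigcup_d\cW_d$. All channels are used memorylessly.

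For $W\in\cW$, let $I_W(t)$ be the mutual information across $W$ when $\Pr[X=1]=t$. This function is concave and satisfies $0\le I_W\le h$. An increment of $I_W$ over an interval lies between its increments over the first and the last subintervals of $[0,1]$ of the same length. Hence
\begin{equation}
|I_W(s)-I_W(t)|\le h(|s-t|). \label{eq:mod}
\end{equation}
We write $W\preceq W'$ if $I_W\le I_{W'}$ on $[0,1]$. Then $W'$ is \emph{more capable} than $W$, and $W$ is \emph{less capable} than $W'$.

Throughout, $W_0\in\cW$ is the known channel. We assume that its two rows differ, and put $I_0=I_{W_0}$, which is positive on $(0,1)$. The output of $W_0$ is $Y$, and that of the unknown channel $W$ is $Z$. Only the marginal channels matter, so we take $Y^n$ and $Z^n$ conditionally independent given $X^n$.

\begin{definition}
Let $g_W=I_0-I_W$, and let $G_W$ be the least concave function on $[0,1]$ that is at least $g_W$. For a probability measure $\mu$ on $[0,1]$ with mean $p$, put
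\begin{align*}
\Fs(\mu)&=\int I_0\,d\mu,\qquad \Fe(W,\mu)=\int G_W\,d\mu,\\
\Fc(W,\mu)&=I_W(p)-\Fs(\mu)+\Fe(W,\mu).
\end{align*}
\end{definition}

The function $G_W$ is continuous, and $0\le G_W\le I_0$. If $\mu$ is the law of $\Pr[X=1|U]$, then
\begin{align}
\Fs(\mu)&=I(X;Y|U),\qquad \Fc(W_0,\mu)=I(U;Y),\nonumber\\
\Fe(W,\mu)&=\max_V\,[I(X;Y|V)-I(X;Z|V)],\nonumber\\
\Fc(W,\mu)&=\max_V\,[I(V;Z)-I(V;Y|U)],\label{eq:aux}
\end{align}
where the maxima are over Markov chains $U\to V\to X\to YZ$.

\subsection{Broadcast channels with confidential messages}
A code of length $n$ has independent uniform messages $E\in\cE_n$ (common) and $S\in\cS_n$ (secret), and a stochastic encoder from $\cE_n\times\cS_n$ to $\{0,1\}^n$. Error probabilities are averaged over the messages. The \emph{input bias} of a code is $p_n=n^{-1}\sum_i\Pr[X_i=1]$. By concavity, $I(X^n;Z^n)\le nI_W(p_n)$.

If Bob has $W_0$ and Eve has $W$, the secrecy capacity is $\max[I(V;Y)-I(V;Z)]$ over $V\to X\to YZ$. It equals $\max_t g_W(t)$ when $W\preceq W_0$ \cite{ck78}.

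Our converses use the following form of the usual telescoping argument, with the auxiliary variables of \cite{ne09}.

\begin{lemma}\label{lem:tel}
Let $M\to X^n\to Y^nZ^n$ be a Markov chain, and put
\[
\Gamma_W(M)=I(X^n;Y^n|M)-I(X^n;Z^n|M).
\]
Let $\mu_n$ be the average over $i$ of the laws of $\Pr[X_i=1|M,Y^{i-1}]$. It has mean $p_n$ and does not depend on $W$. With $\Theta_i=\Pr[X_i=1|M,Y^{i-1},Z_{i+1}^n]$ we have
\begin{align}
&I(X^n;Y^n|M)=n\Fs(\mu_n),\label{eq:tel1}\\
&\Gamma_W(M)=\sum_{i=1}^n\Ex\, g_W(\Theta_i)\le n\Fe(W,\mu_n).\label{eq:tel2}
\end{align}
\end{lemma}
\Pf
Eq.\ (\ref{eq:tel1}) is the chain rule. Put $V_i=(M,Y^{i-1},Z_{i+1}^n)$. Since the channels are memoryless,
\begin{align*}
&I(X^n;Y^i,Z_{i+1}^n|M)-I(X^n;Y^{i-1},Z_i^n|M)\\
&\quad=I(X_i;Y_i|V_i)-I(X_i;Z_i|V_i)=\Ex\, g_W(\Theta_i).
\end{align*}
Summing over $i$ gives the equality in (\ref{eq:tel2}). The inequality follows from $g_W\le G_W$ and Jensen's inequality conditional on $(M,Y^{i-1})$.
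\qed

\subsection{Types and hash functions}
Let $\hat I$ denote empirical mutual information. We use the following facts on types \cite[Ch.~2]{ckbook}. If $(a^n,z^n)$ has type $Q$, then the probability of $z^n$ given $a^n$ under any memoryless channel is at most $e^{-nH_Q(Z|A)}$. For fixed $a^n$, at most $e^{nH_Q(Z|A)}$ words $z^n$ give the type $Q$. If $A^n$ is i.i.d.\ and independent of $C^n$, then
\begin{equation}
\Pr[\hat I(A^n;C^n)\ge t]\le (n+1)^{|\mathcal A||\mathcal C|}e^{-nt}.\label{eq:pack}
\end{equation}

A uniformly random surjective linear map $f:\cB\to\cS$ between binary vector spaces is two-universal \cite{cw79}. That is, $\Pr[f(b)=f(b')]\le1/|\cS|$ for $b\ne b'$.

\section{Universal coding when Bob's channel is known}\label{sec3}
\subsection{Universally attainable rates}
In this section $W_0$ is Bob's channel.

\begin{definition}\label{def:univ}
Let $\Rc,\Rs\ge0$, $\cD\subset\cW$ and $R_e:\cW\to[0,\infty)$. The quadruple $(\Rc,\Rs,\cD,R_e)$ is \emph{universally attainable} if one sequence of codes has the following properties.
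\begin{itemize}
\item $n^{-1}\log|\cE_n|\to\Rc$ and $n^{-1}\log|\cS_n|\to\Rs$.
\item $(E,S)$ can be decoded from $Y^n$ with vanishing error.
\item For every $W\in\cD$, $E$ can be decoded from $Z^n$ with vanishing error.
\item For every $W\in\cW$, $\liminf_n n^{-1}H(S|Z^n,E)\ge R_e(W)$.
\end{itemize}
The sequence is \emph{transparent} if $X^n$ can also be decoded from $Y^n$ with vanishing error.
\end{definition}

For $W\in\cD$, the conditioning on $E$ does not change the equivocation rate. Deterministic encoders are transparent, and so are encoders that use a dummy message decoded by Bob but no artificial noise.

The characterization consists of three conditions on one measure $\mu$:
\begin{align}
\Rs&\le\Fs(\mu),\label{eq:A}\\
\Rc&\le\Fc(W,\mu)\quad\text{for all }W\in\cD\cup\{W_0\},\label{eq:B}\\
R_e(W)&\le\min\{\Rs,\Fe(W,\mu)\}.\label{eq:C}
\end{align}
For $0<\tau<1$, let $W^{[\tau]}$ be $W_0$ followed by an erasure with probability $\tau$.

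\begin{theorem}\label{thm:main}
(a) Let $\Rs\le\Fs(\mu)$, $\Rc\le\Fc(W_0,\mu)$ and $\delta>0$. There is a sequence of codes with rates $(\Rc-\delta)^+$ and $(\Rs-\delta)^+$, whose decoders depend on the channel only through its output alphabet, with the following property. For every $d$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $W\in\cW_d$:
\begin{enumerate}
\item If $W_0\preceq W$, then $(E,S,X^n)$ is decoded from $Z^n$ with error at most $e^{-cn}$.
\item If $\Rc\le\Fc(W,\mu)$, then $E$ is decoded from $Z^n$ with error at most $e^{-cn}$.
\item $I(S;Z^n,E)\le n(\Rs-\Fe(W,\mu))^++e^{-cn}$.
\end{enumerate}
Consequently, a quadruple is universally attainable by transparent codes if some $\mu$ satisfies (\ref{eq:A}), (\ref{eq:B}), and (\ref{eq:C}) for all $W\in\cW$.

(b) Conversely, suppose that a sequence of codes attains $(\Rc,\Rs,\cD,R_e)$. Then some $\mu$, whose mean is a limit point of the input biases, satisfies (\ref{eq:A}), (\ref{eq:B}), and (\ref{eq:C}) for all $W\preceq W_0$. It satisfies (\ref{eq:C}) for all $W\in\cW$ if the sequence is transparent, and also if $R_e(W^{[\tau]})\ge\Fe(W^{[\tau]},\mu)$ for some $\tau\in(0,1)$.
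\end{theorem}

For comparison, take $V=X$ and $\Rp=I(X;Y|U)$ in \cite{hm11}. The leakage rate guaranteed there is $(\Rs-\int g_W\,d\mu)^+$. Part (a) replaces $g_W$ by its concave envelope for every $W$ at once, and part (b) is a matching converse.

\subsection{One input structure for all channels}
A \emph{layered input} consists of mutually independent finite random variables $U,A_1,\dots,A_N$ and a function $X=\chi(U,A_1,\dots,A_N)$. Put $\cN=\{1,\dots,N\}$. For $T\subset\cN$, write $T^c=\cN\setminus T$ and $A_T=(A_v)_{v\in T}$. For numbers $r_v$, write $r(T)=\sum_{v\in T}r_v$. Define
\[
\iota_v=I(A_v;Y|U,A_1,\dots,A_{v-1}).
\]
By independence, conditioning on more layers can only increase $I(A_v;Y|\,\cdot\,)$. The chain rule therefore gives
\begin{equation}
I(A_T;Y|U)\le\iota(T)\le I(A_T;Y|U,A_{T^c}).\label{eq:poly}
\end{equation}

The optimal auxiliary variables of two channels need not form a Markov chain with $X$ in either order. This happens, for example, when they split the posterior into $\{s_1,t_1\}$ and $\{s_2,t_2\}$ with $s_1<s_2<t_1<t_2$. The next lemma fits all of them into one layered input.

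\begin{lemma}\label{lem:walk}
For every $\mu$ with mean $p$ and every $\delta>0$, there is a layered input with $\Pr[X=1]=p$ such that
\begin{equation}
|\iota(\cN)-\Fs(\mu)|\le\delta,\label{eq:w1}
\end{equation}
and such that for every $W\in\cW$ some $T\subset\cN$ satisfies
\begin{equation}
\iota(T^c)-I(X;Z|U,A_T)\ge\Fe(W,\mu)-\delta.\label{eq:w2}
\end{equation}
\end{lemma}
\Pf
Choose $m\ge2$ with $2h(1/m)\le\delta$. Let $\Theta$ have law $\mu$. Obtain $U\in\{0,\dots,m\}$ by rounding $m\Theta$ at random to an adjacent integer, so that $\Ex[U|\Theta]=m\Theta$.

\emph{The walk.} A \emph{node} is a triple of integers $(\alpha,\beta,k)$ with $0<\alpha\le\beta<m$ and $k\in\{\alpha,\beta\}$. It records the range $[\alpha,\beta]$ covered so far and the current position $k$. Number the nodes $1,\dots,N$ in nondecreasing order of $\beta-\alpha$. For the node $v=(\alpha,\beta,k_v)$, let $A_v$ take the two values $\alpha-1$ and $\beta+1$ with mean $k_v$. Take $U$ and all the $A_v$ independent.

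The walk starts at position $U$, and at the node $(U,U,U)$ if $0<U<m$. From the node $v=(\alpha,\beta,k_v)$ it moves to position $A_v$. If $0<A_v<m$, the new node is $(\min\{\alpha,A_v\},\max\{\beta,A_v\},A_v)$. The walk ends when its position is $0$ or $m$, and $X$ is the final position divided by $m$. Every move between nodes increases $\beta-\alpha$ by one. Thus no $A_v$ is read twice, and the positions form a martingale. In particular, $\Pr[X=1]=p$.

\emph{Stopping the walk.} Call $T\subset\cN$ \emph{closed} if it contains every node from which a move can lead into $T$. The visits to a closed set $T$ form an initial part of the walk. Let $m\Pi_T$ be the position after the moves made from nodes of $T$, or $U$ if there is no such move. Then $\Pi_T$ is a function of $(U,A_T)$, and the rest of the walk reads only variables outside $T$. Hence $\Pr[X=1|U,A_T]=\Pi_T$, and for every $W$,
\begin{equation}
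I(X;Z|U,A_T)=\Ex\, I_W(\Pi_T).\label{eq:stop}
\end{equation}
Put
\[
j_v=\Ex\bigl[\mathbf 1\{v\text{ is visited}\}\,(I_0(k_v/m)-I_0(A_v/m))\bigr].
\]
Summing the increments of $I_0$ along the walk gives, for closed $T$,
\begin{equation}
\Ex\, I_0(U/m)-\Ex\, I_0(\Pi_T)=j(T).\label{eq:sum}
\end{equation}
The sets $\{1,\dots,v\}$ are closed, so (\ref{eq:stop}) for $W_0$ and (\ref{eq:sum}) show that $\iota_v=j_v$. Since $\Pi_\cN=X$, we get $\iota(\cN)=\Ex\, I_0(U/m)$. This and (\ref{eq:mod}) prove (\ref{eq:w1}). We also get $\iota(T^c)=\Ex\, I_0(\Pi_T)$ for every closed $T$, and hence
\begin{equation}
\iota(T^c)-I(X;Z|U,A_T)=\Ex\, g_W(\Pi_T).\label{eq:val}
\end{equation}

\emph{The stopping rule for $W$.} Let $\gamma$ be the least concave function that is at least $g_W$ at the points $k/m$. It lies above the linear interpolation of $g_W$ at these points, so $\gamma+2h(1/m)\ge g_W$ by (\ref{eq:mod}). As $\gamma$ is concave, $\gamma\ge G_W-\delta$.

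Let $\mathcal K=\{k:\gamma(k/m)=g_W(k/m)\}$. This set contains $0$ and $m$, and $k\mapsto\gamma(k/m)$ is affine between its consecutive elements. Let $T$ be the set of nodes $(\alpha,\beta,k)$ with $[\alpha,\beta]\cap\mathcal K=\emptyset$. It is closed, because ranges only grow.

If $U\in\mathcal K$, then $m\Pi_T=U$. Otherwise, since the range grows by one point at a time, $m\Pi_T$ is one of the two consecutive elements of $\mathcal K$ that enclose $U$. In both cases $\Ex[m\Pi_T|U]=U$. Therefore
\[
\Ex\, g_W(\Pi_T)=\Ex\,\gamma(\Pi_T)=\Ex\,\gamma(U/m)=\Ex\,\gamma(\Theta).
\]
The last expression is at least $\Fe(W,\mu)-\delta$, and (\ref{eq:val}) gives (\ref{eq:w2}).
\qed

\subsection{A universal code for a layered input}
Fix a layered input, rates $R_0,r_1,\dots,r_N\ge0$, and $R$ with $R=0$ or $0<R<r(\cN)$. Let $\cE,\cB_1,\dots,\cB_N,\cS$ be the largest binary vector spaces of sizes at most $e^{nR_0},e^{nr_1},\dots,e^{nr_N},e^{nR}$, respectively. Put $\cB_T=\prod_{v\in T}\cB_v$ and $\cB=\cB_\cN$. We take $n$ so large that $|\cS|\le|\cB|$.

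A \emph{layered code} consists of a word $u(e)$ for each $e\in\cE$, a word $a_v(e,b_v)$ for each $e$, $v$ and $b_v\in\cB_v$, and a surjective linear map $f:\cB\to\cS$. Given $(E,S)$, Alice draws $B$ uniformly from $f^{-1}(S)$. She sends the word $x(E,B)$ obtained by applying $\chi$ letterwise to $u(E)$ and the words $a_v(E,B_v)$. Thus $(E,B)$ is uniform and $S=f(B)$.

\begin{proposition}\label{prop:code}
Let $\eta>0$. There is a sequence of layered codes, with decoders that depend only on the output alphabet, with the following property. For every $d$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $W\in\cW_d$:
\begin{enumerate}
\item[(i)] $E$ is decoded from $Z^n$ with error at most $e^{-cn}$ if $R_0=0$, or if $R_0+r(T)+\eta\le I(U,A_T;Z)$ for some $T$.
\item[(ii)] $(E,B)$ is decoded from $Z^n$ with error at most $e^{-cn}$ if both of the following hold: $r(T)+\eta\le I(A_T;Z|U,A_{T^c})$ for every nonempty $T\subset\{v:r_v>0\}$; and $R_0=0$ or $R_0+r(\cN)+\eta\le I(X;Z)$.
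\item[(iii)] For every $T$, with $\Delta_T=r(T^c)-I(X;Z|U,A_T)$,
\[
I(S;Z^n,E)\le n(R-\Delta_T+\eta)^++e^{-cn}.
\]
\end{enumerate}
If $U$ is constant and $r(T)\ge I(A_T;Y)+\eta$ for every nonempty $T$, then the sequence can be chosen so that, in addition,
\begin{enumerate}
\item[(iv)] $D(P_{EY^n}\|P_E\times P_Y^n)$ tends to zero exponentially.
\end{enumerate}
\end{proposition}
\Pf
Draw all words independently, with i.i.d.\ letters of laws $P_U$ and $P_{A_v}$. Draw $f$ uniformly and independently of them. We first bound averages over this ensemble, and then select one code.

Fix $d$. Let $q$ be the alphabet size of $(U,A_\cN)$, and put $\nu_n=(n+1)^{qd}$. Let $Q$ be the joint type of $u(E)$, the words $a_v(E,B_v)$, and $Z^n$. It takes at most $\nu_n$ values. By uniform continuity there is $\epsilon>0$, independent of $W\in\cW_d$, with the following property: if every entry of $Q$ is within $\epsilon$ of that of $P_{UA_\cN Z}$, then all conditional mutual informations between groups of components differ by at most $\eta/4$ under the two laws. Call such a $Q$ \emph{typical}. By Hoeffding's inequality, the ensemble probability that $Q$ is not typical is at most $2qd\,e^{-2n\epsilon^2}$.

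\emph{Decoders.} These are threshold decoders based on empirical mutual information, in the spirit of \cite{ks80,pw85}. Each outputs the unique candidate that passes its test, if there is one.

In (i) we may assume $R_0>0$. A message $e$ passes if, for some $T$ and $b_T$,
\[
\hat I(u(e),a_T(e,b_T);Z^n)>R_0+r(T)+\eta/2.
\]
In (ii), a pair $(e,b)$ passes if
\[
\hat I(a_T(e,b_T);Z^n|u(e),a_{T^c}(e,b_{T^c}))>r(T)+\eta/2
\]
for every nonempty $T\subset\{v:r_v>0\}$ and, when $R_0>0$, also
\[
\hat I(u(e),a_\cN(e,b);Z^n)>R_0+r(\cN)+\eta/2.
\]
Under the stated conditions, the true candidate passes whenever $Q$ is typical.

Let $\xi_1$ and $\xi_2$ be the indicators that some false candidate passes the first and the second test. The words of a message $e\ne E$ are independent of $Z^n$. If $e=E$ and $b$ differs from $B$ exactly on $T$, then $a_T(e,b_T)$ is independent of $(u(e),a_{T^c}(e,b_{T^c}),Z^n)$, and there are at most $e^{nr(T)}$ such $b$. We apply (\ref{eq:pack}), the inequality $\hat I(a;z|w)\le\hat I(a;z,w)$, and the union bound. They show that the ensemble averages of $\xi_1$ and $\xi_2$ are at most $2^N\nu_ne^{-n\eta/2}$.

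\emph{Leakage.} Fix $T$ and give Eve the view $O=(E,B_T,Z^n,Q)$. Let $L$ be the set of all $b$ with $b_T=B_T$ for which $(u(E),a_\cN(E,b),Z^n)$ has type $Q$. The likelihood $W^n(Z^n|x(E,b))$ depends only on this type. Hence, given $O$, the index $B$ is uniform on $L$, whatever $W$ is.

Let $y$ be $|\cS|$ times the probability that two independent uniform elements of $L$ have the same image under $f$. Then $y\ge1$. Shannon entropy is at least collision entropy, so, as in \cite{bbcm95}, every fixed code satisfies
\[
I(S;Z^n,E)\le\log|\cS|-H(S|O)\le\Ex\log y.
\]
Define
\begin{align*}
\Delta_T(Q)&=r(T^c)-I_Q(A_{T^c};Z|U,A_T),\\
\lambda(Q)&=n(R-\Delta_T(Q)+\eta/2)^+,\\
\xi_T&=e^{-\lambda(Q)}(y-1)\ge0.
\end{align*}
For $\lambda\ge0$ we have $\log y-\lambda\le ye^{-\lambda}-1\le e^{-\lambda}(y-1)$. Thus
\begin{equation}
I(S;Z^n,E)\le\Ex\,\lambda(Q)+\Ex\,\xi_T.\label{eq:leak}
\end{equation}

By two-universality, the average of $y-1$ over $f$ is at most $|\cS|/|L|$. Now fix the words and a type $Q'$. For each $(e,b_T)$, at most $e^{nH_{Q'}(Z|U,A_T)}$ words $z^n$ are compatible with $Q'$. Each view with type $Q'$ has probability at most $|L|e^{-nH_{Q'}(Z|U,A_\cN)}/(|\cE||\cB|)$. Therefore
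\[
\Ex\frac{\mathbf 1\{Q=Q'\}}{|L|}\le\frac{e^{nI_{Q'}(A_{T^c};Z|U,A_T)}}{|\cB_{T^c}|}\le2^Ne^{-n\Delta_T(Q')}.
\]
Multiply by $|\cS|e^{-\lambda(Q')}$ and sum over $Q'$. This shows that the ensemble average of $\xi_T$ is also at most $2^N\nu_ne^{-n\eta/2}$. Moreover, $\lambda(Q)\le n(R-\Delta_T+\eta)^+$ for typical $Q$, and $\lambda(Q)\le n(R+\log d+\eta)$ always.

\emph{Output distribution.} Under the hypothesis of (iv) we use the resolvability argument for multiple-access channels; cf.\ \cite{st98}. The divergence in (iv) is the mean of $\log[P_{Y^n|E}(Y^n|E)/P_Y^n(Y^n)]$, where
\[
P_{Y^n|E}(Y^n|E)=\frac1{|\cB|}\sum_bW_0^n(Y^n|x(E,b)).
\]
Condition on $(E,B)$, the transmitted words $A_\cN^n$, and $Y^n$. If $b$ agrees with $B$ exactly on $T$, its term has conditional mean $P^n_{Y|A_T}(Y^n|A_T^n)$. There are at most $|\cB|/|\cB_T|$ such $b$. By Jensen's inequality, the ensemble average of the divergence is at most
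\begin{align*}
&\Ex\log\Bigl(1+\sum_{T\ne\emptyset}\frac{P^n_{Y|A_T}(Y^n|A_T^n)}{|\cB_T|\,P_Y^n(Y^n)}\Bigr)\\
&\quad\le\frac1\rho\sum_{T\ne\emptyset}|\cB_T|^{-\rho}\Bigl(\Ex\Bigl[\Bigl(\frac{P_{Y|A_T}(Y|A_T)}{P_Y(Y)}\Bigr)^\rho\Bigr]\Bigr)^n
\end{align*}
for $0<\rho\le1$. The logarithm of the last expectation is $\rho I(A_T;Y)+o(\rho)$. Hence the bound decays exponentially for a sufficiently small fixed $\rho$.

\emph{Selecting one code.} Let $\xi$ be any of the $2^N+3$ functions $1,\xi_1,\xi_2,\xi_T$. It is a nonnegative function of the code and of $(E,B,Z^n)$, and its definition does not involve $W$. For a type $Q'$, we can therefore write $\Ex[\xi\mathbf 1\{Q=Q'\}]$ as a product of two factors. The first is the common value of $W^n(z^n|x^n)$ on the type $Q'$, which does not depend on the code. The second does not depend on $W$.

Put $\kappa=4(2^N+3)d^2\nu_n$. By Markov's inequality, the probability that the second factor exceeds $\kappa$ times its ensemble average, for some $d$, $\xi$ and $Q'$, is at most $\sum_d1/(4d^2)<1/2$. The probability that the divergence in (iv) exceeds twice its average is at most $1/2$. Choose a code for which neither event occurs.

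For this code and every $W\in\cW_d$, the probability of an atypical $Q$ and the means of $\xi_1,\xi_2,\xi_T$ are at most $\kappa$ times their ensemble averages. For fixed $d$, $\kappa$ is polynomial in $n$. With (\ref{eq:leak}), this proves (i)--(iv).
\qed

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Part (a).} Take the layered input of Lemma \ref{lem:walk} with $\delta/4$ in place of $\delta$. Apply Proposition \ref{prop:code} with
\begin{gather*}
\eta=\frac{\delta}{4(N+1)},\qquad r_v=(\iota_v-\eta)^+,\\
R_0=(\Rc-\delta)^+,\qquad R=(\Rs-\delta)^+.
\end{gather*}
This choice of $R$ is allowed, because $r(\cN)\ge\Fs(\mu)-\delta/2\ge\Rs-\delta/2$.

Let $W_0\preceq W$, and let $T$ be a nonempty set of layers with positive rates. By (\ref{eq:poly}),
\begin{align*}
r(T)+\eta&\le\iota(T)\le I(X;Y|U,A_{T^c})\\
&\le I(X;Z|U,A_{T^c})=I(A_T;Z|U,A_{T^c}).
\end{align*}
If $R_0>0$, then (\ref{eq:w1}) gives
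\[
R_0+r(\cN)+\eta\le\Rc+\Fs(\mu)\le I_0(p)\le I_W(p).
\]
So item 1 follows from (ii).

Next let $W$ be arbitrary, and take $T$ as in (\ref{eq:w2}). Then
\begin{align*}
&I(U,A_T;Z)-r(T)\\
&\quad\ge I_W(p)-I(X;Z|U,A_T)-\iota(\cN)+\iota(T^c)\\
&\quad\ge\Fc(W,\mu)-\delta/2.
\end{align*}
If $R_0>0$ and $\Rc\le\Fc(W,\mu)$, this is at least $R_0+\eta$. So item 2 follows from (i).

For the same $T$ we have $\Delta_T-\eta\ge\Fe(W,\mu)-\delta/2$. So item 3 follows from (iii) if $R>0$, and it is trivial if $R=0$.

For the last assertion, take $\delta=1/k$. Choose increasing $n_k$ such that, for $n\ge n_k$ and all $d\le k$, items 1--3 hold with $e^{-cn}\le1/k$. Use the $k$th sequence for $n_k\le n<n_{k+1}$. The resulting sequence is transparent and has rates $(\Rc,\Rs)$. Its equivocation rate is at least $\min\{\Rs,\Fe(W,\mu)\}$ for every $W$.

\emph{Part (b).} Let $\mu_n$ be the measure of Lemma \ref{lem:tel} for $M=E$. Pass to a subsequence along which $\mu_n$ converges weakly to some $\mu$. Neither the subsequence nor $\mu$ depends on $W$. All our integrands are continuous, so $\Fs,\Fe,\Fc$ converge along it.

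Fano's inequality and (\ref{eq:tel1}) give
\[
n\Rs-o(n)\le I(S;Y^n|E)\le n\Fs(\mu_n),
\]
which proves (\ref{eq:A}). For $W\in\cD\cup\{W_0\}$, Lemma \ref{lem:tel} gives
\begin{align*}
n\Rc-o(n)&\le I(E;Z^n)=I(X^n;Z^n)-I(X^n;Z^n|E)\\
&\le nI_W(p_n)-n\Fs(\mu_n)+\Gamma_W(E)\\
&\le n\Fc(W,\mu_n),
\end{align*}
which proves (\ref{eq:B}).

Clearly $R_e(W)\le\Rs$. Also, for every $W$,
\begin{align}
H(S|Z^n,E)&\le I(S;Y^n|E)-I(S;Z^n|E)+o(n)\nonumber\\
&=\Gamma_W(E)-\Gamma_W(E,S)+o(n)\nonumber\\
&\le n\Fe(W,\mu_n)-\Gamma_W(E,S)+o(n).\label{eq:equiv}
\end{align}
If $W\preceq W_0$, then $g_W\ge0$. Hence $\Gamma_W(E,S)\ge0$ by (\ref{eq:tel2}), and (\ref{eq:C}) follows.

For arbitrary $W$ we have $\Gamma_W(E,S)\ge-H(X^n|E,S,Y^n)$. Thus (\ref{eq:C}) holds for all $W$ as soon as
\begin{equation}
H(X^n|E,S,Y^n)=o(n)\label{eq:transp}
\end{equation}
along the subsequence. For transparent codes this is Fano's inequality.

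Finally, suppose that $R_e(W)\ge\Fe(W,\mu)$ for $W=W^{[\tau]}$. For this channel $g_W=\tau I_0$. By (\ref{eq:equiv}) and (\ref{eq:tel2}), $\sum_i\Ex\, I_0(\Theta_i)=o(n)$, where $\Theta_i$ is defined with $M=(E,S)$. For every $\epsilon>0$ there is a constant $C$ with $h\le\epsilon+CI_0$ on $[0,1]$. Hence $\sum_i\Ex\, h(\Theta_i)=o(n)$. The pair $(Y^{i-1},Z_{i+1}^n)$ can be simulated from $Y^n$ by erasing letters, so $H(X_i|E,S,Y^n)\le\Ex\, h(\Theta_i)$. Summing over $i$ proves (\ref{eq:transp}).
\qed

\section{Capacity theorems}\label{sec4}
\subsection{Broadcast channels with degraded message sets}
\begin{corollary}\label{cor:bcd}
Let $\cD\subset\cW_d$ be any family. Suppose that a common message is sent over all channels in $\cD\cup\{W_0\}$, and a private message over $W_0$. The capacity region is the set of nonnegative $(\Rc,\Rp)$ such that, for some $\mu$,
\[
\Rp\le\Fs(\mu),\qquad\Rc\le\inf_{W\in\cD\cup\{W_0\}}\Fc(W,\mu).
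\]
If $\cD$ consists of $K$ channels with outputs $Z_1,\dots,Z_K$, this is the set of pairs such that
\begin{align}
\Rp&\le I(X;Y|U),\qquad\Rc\le I(U;Y),\nonumber\\
\Rc&\le I(V_j;Z_j)-I(V_j;Y|U)\quad(1\le j\le K)\label{eq:ne}
\end{align}
for some $P_{UX}$ with $|\mathcal U|\le K+2$ and some Markov chains $U\to V_j\to X\to YZ_j$.
\end{corollary}
\Pf
Apply Theorem \ref{thm:main} with $R_e=0$. The errors in part (a) are uniform over $\cW_d$, and the encoder becomes deterministic if $B$ itself is the private message. For finite $\cD$, the conditions involve $\mu$ only through the integrals of $K+2$ continuous functions, namely $t$, $I_0$, and $G_W$ for $W\in\cD$. By the support lemma \cite{ckbook}, $K+2$ atoms suffice. Now use (\ref{eq:aux}).
\qed

For $K=2$, the region (\ref{eq:ne}) is the outer bound of \cite[Proposition 6]{ne09}.

In the problem of \cite{be14}, one message of rate $R$ is sent over $W_0$ by a deterministic encoder, subject to $\limsup_n n^{-1}I(X^n;Z_j^n)\le D_j$ for $1\le j\le K$.

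\begin{corollary}\label{cor:dist}
For $W_1,\dots,W_K\in\cW$, the rate--disturbance region is the set of $(R,D_1,\dots,D_K)$ such that, for some $\mu$,
\[
R\le\Fs(\mu),\qquad D_j\ge\Fs(\mu)-\Fe(W_j,\mu)\quad(1\le j\le K).
\]
\end{corollary}
\Pf
The converse follows from Fano's inequality, Lemma \ref{lem:tel} with constant $M$, and a weak limit of $\mu_n$.

For the direct part we may assume $R=\Fs(\mu)$, because mixing $\mu$ with the point mass at $0$ scales $\Fs$ and $\Fe$ by a common factor. Use the code of Theorem \ref{thm:main}(a) with $\Rc=0$ and $\Rs=R$, and let $B$ be the message. Its rate is within $\delta/2$ of $R$. By item 3,
\begin{align*}
I(X^n;Z_j^n)&\le I(S;Z_j^n)+H(B|S)\\
&\le n(R-\Fe(W_j,\mu)+2\delta)+O(1).
\end{align*}
Now let $\delta\to0$.
\qed

\subsection{Compound wiretap channels}
We call $W$ \emph{symmetric} if $I_W(t)=I_W(1-t)$ for all $t$. This includes all binary-input output-symmetric channels.

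\begin{corollary}\label{cor:wt}
Let Bob's channel be $W_0$. Let Eve's channel range over a nonempty family $\mathcal Z\subset\cW_d$ with $W\preceq W_0$ for all $W\in\mathcal Z$. With arbitrary stochastic encoders, the secrecy capacity is
\begin{equation}
C(\mathcal Z)=\max_{p}\inf_{W\in\mathcal Z}G_W(p),\label{eq:cwt}
\end{equation}
under both weak and strong secrecy. If $W_0$ and all members of $\mathcal Z$ are symmetric, then $C(\mathcal Z)$ is the infimum of the individual secrecy capacities.
\end{corollary}
\Pf
The maximum exists by upper semicontinuity. Let $\mu$ be the point mass at a maximizer, and take $\Rc=0$ and $\Rs=C(\mathcal Z)$. Then $\Rs\le I_0(p)=\Fs(\mu)$. Theorem \ref{thm:main}(a) gives exponentially small leakage, uniformly over $\mathcal Z$, at every smaller rate.

Conversely, weak secrecy means $R_e(W)=\Rs$ on $\mathcal Z$. Part (b) and Jensen's inequality give $\Rs\le\Fe(W,\mu)\le G_W(p)$ for all $W\in\mathcal Z$.

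In the symmetric case, $G_W$ is concave and symmetric about $1/2$, so $G_W(1/2)=\max_t g_W(t)$ for every $W\in\mathcal Z$.
\qed

Against an eavesdropper who is not less capable than Bob, artificial noise can increase the equivocation. The next corollary shows that it must then lose against another eavesdropper.

\begin{corollary}\label{cor:max}
Let $\Rc=0$ and $0<\Rs\le I_0(p)$. The function $W\mapsto\min\{\Rs,G_W(p)\}$ is a universally attainable equivocation rate. No sequence of codes with these rates and with input bias tending to $p$ attains a function that is at least as large on all of $\cW$ and larger at some $W$.
\end{corollary}
\Pf
The first claim is Theorem \ref{thm:main}(a) for the point mass at $p$. Suppose that $R_e$ is at least this function and is attained by such a sequence. Take $\mu$ from part (b); its mean is $p$. Choose $\tau$ with $\tau I_0(p)\le\Rs$. Then $R_e(W^{[\tau]})\ge\tau I_0(p)\ge\Fe(W^{[\tau]},\mu)$. So (\ref{eq:C}) holds for all $W$, and $\Fe(W,\mu)\le G_W(p)$.
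\qed

We now measure the loss caused by fixing the auxiliary variables. For $\mathcal Z=\{W_1,\dots,W_K\}$, the bounds of \cite{hm11,lkps09} based on fixed auxiliary variables guarantee at most the secrecy rate
\[
\underline C=\sup_{U\to V\to X}\min_j\,[I(V;Y|U)-I(V;Z_j|U)].
\]

\begin{proposition}\label{prop:K}
If $W_j\preceq W_0$ for all $j$, then $C(\mathcal Z)\le K\underline C$. For every $K$ there are such binary-input channels with $\underline C>0$ and with $C(\mathcal Z)/\underline C$ arbitrarily close to $K$.
\end{proposition}
\Pf
Write $g_j=g_{W_j}\ge0$. Take $V=X$ and let $U$ share time equally among maximizers of $g_1,\dots,g_K$. This gives $K\underline C\ge\min_j\max_tg_j(t)\ge C(\mathcal Z)$. On the other hand, since $g_j\ge0$,
\[
I(V;Y|U)-I(V;Z_j|U)\le\Ex\, g_j(\Pr[X=1|U]),
\]
and hence
\begin{equation}
\underline C\le\max_t\frac1K\sum_jg_j(t).\label{eq:avg}
\end{equation}
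It remains to make the $g_j$ narrow bumps at different places.

For $x,y>0$, the binary-output channel with $W(1|0)=x/(1+x+y)$ and $W(1|1)=(1+x)/(1+x+y)$ satisfies
\[
-I_W''(t)=\frac1{(t+x)(1+y-t)}.
\]
Multiply by $y$ and let $y\to\infty$. We see that the closed span of these second derivatives in $C[0,1]$ contains $1/(t+x)$ for every $x>0$. A signed measure that annihilates all of the latter functions has zero moments, by expansion in $1/x$, and so it vanishes. The span is therefore dense in $C[0,1]$.

Fix a small $\epsilon>0$. Take smooth $\sigma_1,\dots,\sigma_K:[0,1]\to[0,1]$ with disjoint supports in $[1/2-\epsilon,1/2+\epsilon]$, each attaining the value $1$. Choose a linear combination $\varphi_j$ of functions $I_W$ whose second derivative is uniformly within $2\epsilon$ of that of $\sigma_j(t)+\epsilon t(1-t)$. Both functions vanish at $0$ and $1$, so they differ by at most $\epsilon t(1-t)$. Thus
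\[
\sigma_j\le\varphi_j\le\sigma_j+\epsilon/2.
\]

If a channel is drawn at random and its identity is included in the output, the functions $I_W$ are averaged. Such a mixture may include a useless channel. Hence, for a small $\theta>0$, there are channels $P_j,P'_j$ with $I_{P_j}-I_{P'_j}=K\theta\varphi_j$ for all $j$. Let $W_0$ be the uniform mixture of $P_1,\dots,P_K$. Let $W_j$ be the same mixture with $P_j$ replaced by $P'_j$.

Then $g_j=\theta\varphi_j\ge0$. Concavity gives $G_{W_j}(1/2)\ge\theta/(1+2\epsilon)$, so $C(\mathcal Z)\ge\theta/(1+2\epsilon)$. In particular $\underline C>0$. By (\ref{eq:avg}), $\underline C\le\theta(1/K+\epsilon/2)$. Now let $\epsilon\to0$.
\qed

\subsection{Universal coding when Eve's channel is known}
In this subsection only, the roles are exchanged. The known channel $W_0$, with output $Y$, leads to Eve. The unknown channel $W$, with output $Z$, leads to Bob. There is no common message.

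Fix $p\in[0,1]$, and let $P_Y$ be the output law of $W_0$ for input bias $p$. Effective secrecy \cite{hk14} requires the following quantity to be small:
\[
\Lambda_n=D(P_{SY^n}\|P_S\times P_Y^n)=I(S;Y^n)+D(P_{Y^n}\|P_Y^n).
\]
Put
\[
C_p(W)=G_W(p)-g_W(p)=\max_V\,[I(V;Z)-I(V;Y)],
\]
where $V\to X\to YZ$ and $\Pr[X=1]=p$. The optimal artificial noise $P_{X|V}$ depends on $W$, but the encoder does not need to know it.

\begin{theorem}\label{thm:dual}
(a) For $R,\delta>0$ there is a sequence of codes of rate $(R-\delta)^+$ for which $\Lambda_n$ tends to zero exponentially. For each $d$, Bob's error tends to zero exponentially and uniformly over all $W\in\cW_d$ with $C_p(W)\ge R$. His decoder depends only on $d$.

(b) If a sequence of codes of rate $R$ has $\Lambda_n=o(n)$ and vanishing error over $W$, then $R\le C_p(W)$.

Hence the effective secrecy capacity of any nonempty family of channels to Bob in $\cW_d$ is the infimum of the individual capacities $C_p(W)$.
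\end{theorem}
\Pf
(a) Apply Lemma \ref{lem:walk} to the point mass at $p$, with $\delta/2$ in place of $\delta$. Regard $U$ as an additional first layer $A_0$, with $\iota_0=I(A_0;Y)$. This gives a layered input with $N+1$ layers and a constant in place of $U$.

Apply Proposition \ref{prop:code} to it with $\eta=\delta/(2N+4)$, $r_v=\iota_v+\eta$, $R_0=(R-\delta)^+$, and a trivial hash function. The index called $E$ there now carries the secret message, and $B$ is a dummy message. The left inequality in (\ref{eq:poly}) gives the hypothesis of (iv), so $\Lambda_n$ decays exponentially.

Given $W$, take $T$ as in (\ref{eq:w2}) and put $T'=T\cup\{0\}$. Since $\iota_0+\iota(\cN)=I_0(p)$, we have $\iota(T')=I_0(p)-\iota(T^c)$. Hence
\begin{align*}
&I(A_{T'};Z)-r(T')\\
&\quad\ge-g_W(p)+\iota(T^c)-I(X;Z|A_{T'})-(N+1)\eta\\
&\quad\ge C_p(W)-\delta+\eta.
\end{align*}
The claim on Bob's error follows from (i).

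(b) Let $\bar P_n$ be the output law of $W_0$ for input bias $p_n$. Then
\[
D(P_{Y^n}\|P_Y^n)=[nH(\bar P_n)-H(Y^n)]+nD(\bar P_n\|P_Y).
\]
Both terms are nonnegative, so both are $o(n)$. The rows of $W_0$ differ, so $p_n\to p$. It follows that $I(X^n;Y^n)=nI_0(p)+o(n)$. By Fano's inequality, Lemma \ref{lem:tel} with $M=S$, and the concavity of $G_W$,
\begin{align*}
nR-o(n)&\le I(S;Z^n)-I(S;Y^n)\\
&=I(X^n;Z^n)-I(X^n;Y^n)+\Gamma_W(S)\\
&\le n[I_W(p)-I_0(p)+G_W(p)]+o(n).
\end{align*}
The bracket equals $C_p(W)$.
\qed

Under ordinary strong secrecy, part (a) gives the rate $\max_p\inf_WC_p(W)$. This is the compound secrecy capacity whenever one $p$ maximizes $C_p(W)$ for all $W$ in the family, since it then equals the infimum of the individual secrecy capacities.

\subsection{The role of the assumptions}
From here on $W_0$ is again Bob's channel.

\begin{remark}
The region (\ref{eq:ne}) is not achievable in general for ternary inputs. In this remark we measure information in bits. Let $X\in\{1,2,3\}$, $Y=\mathbf 1\{X=3\}$, and $Z_j=\mathbf 1\{X=j\}$ for $j=1,2$. Put $\beta=h(1/4)$, so that $3/4<\beta<5/6$.

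Take $P_X=(1/4,1/4,1/2)$. Let $U$ be $X$ erased with probability $1/3$, and let $V_j=(U,Z_j)$. The three bounds in (\ref{eq:ne}) are $1/3$, $2/3$, and $\beta-(\beta-1/2)/3>2/3$. So $(\Rc,\Rp)=(2/3,1/3)$ lies in that region.

For a code with these rates, $\Rc+\Rp=1$ forces the average frequency of the letter $3$ to tend to $1/2$. Hence $H(Z_1^n)+H(Z_2^n)\le2n\beta+o(n)$. Since $Y^n$ is a function of $(Z_1^n,Z_2^n)$, Fano's inequality gives
\begin{align*}
n\Rp&\le H(Z_1^n|E)+H(Z_2^n|E)+o(n),\\
n\Rc&\le H(Z_j^n)-H(Z_j^n|E)+o(n)\quad(j=1,2).
\end{align*}
Adding these, we get $5/3=2\Rc+\Rp\le2\beta$, which is false.
\end{remark}

\begin{remark}
Without the assumption $W\preceq W_0$, the second assertion of Corollary \ref{cor:wt} fails. Let $W_0$ be a binary symmetric channel with crossover probability in $(0,1/2)$, and let $W$ be the binary erasure channel of the same capacity. Then $W$ is more capable than $W_0$ but not less noisy \cite{nair10}. Hence $G_W=0$, while the secrecy capacity against $W$ is positive.

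Choose $\tau$ so small that the secrecy capacity $\tau I_0(1/2)$ against $W^{[\tau]}$ is less than that against $W$. Suppose that a sequence of codes of rate $\Rs=\tau I_0(1/2)$ is weakly secure against both channels. Then $R_e(W^{[\tau]})\ge\Fe(W^{[\tau]},\mu)$ for every $\mu$. Theorem \ref{thm:main}(b) gives $\Rs\le\Fe(W,\mu)=0$, a contradiction. The set of achievable rates is closed, so the compound capacity is strictly below both individual capacities, although all three channels are symmetric.
\end{remark}

\section{Conclusion}\label{sec5}
For binary inputs, we constructed one layered code that contains the optimal auxiliary variables for all channels, and whose rates are set by the known channel alone. With Bob's channel known, this determines the universally attainable rates and decodable sets. It determines the equivocation rates for transparent codes, and for arbitrary codes on less capable channels. With Eve's channel known, it determines the compound capacity under effective secrecy.

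Several questions remain. We have not found the best tradeoff among eavesdroppers against whom artificial noise helps, nor the compound capacity for an unknown Bob under ordinary secrecy in general. Our error and information exponents are positive, but we have not optimized them. For larger input alphabets the region (\ref{eq:ne}) can fail, and it would be useful to know for which channels $W_0$ it remains correct.

\end{document}
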